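# Convergence of mini batch SGD when the batch size does not divide the number of examples

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the minimization of a finite sum

$$F(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad w\in\mathbb R^d,$$

by the mini-batch method of [1]. For a batch size $B\le N$, put $m=\lfloor N/B\rfloor$, $n=mB$ and $r=N-n$. Note that $n>N/2$. We write $\eta_t$ for the total step size of epoch $t$.

**Algorithm 1** (Mini-batch SGD with given permutations $\sigma^{(1)},\sigma^{(2)},\dots$)

> **for** $t=1,2,\dots$ **do**
> &emsp; $v_0:=w_{t-1}$
> &emsp; $v_{i+1}:=v_i-\frac{\eta_t}{n}\sum_{j=1}^B\nabla f_{\sigma^{(t)}(iB+j)}(v_i)$ for $i=0,\dots,m-1$
> &emsp; $w_t:=v_m$

The paper [1] asks how convergence changes as $B$ runs from $1$ to $N$. Its algorithm allows every $B$, but its proofs treat $N/B$ as an integer. For other values of $B$, the floor discards $r$ examples in each epoch, as a data loader does when it drops the incomplete last batch. Epoch $t$ then sees only

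$$F_{S_t}=\frac1n\sum_{i\in S_t}f_i,\qquad S_t=\{\sigma^{(t)}(1),\dots,\sigma^{(t)}(n)\}.$$

This leads to our question. *If no single deletion distorts the loss by much, how much harm can a sequence of different deletions do?*

The harm can be a power of the condition number, and we find the exact power. Suppose that the components are convex, smooth and nonnegative, and that $F$ is strongly convex with condition number $\kappa$ and minimum $F_*>0$. Suppose also that $\alpha F\le F_{S_t}\le\beta F$ in every epoch, and put $Q=\beta/\alpha$. For step sizes that tend to zero and have infinite sum, we prove the following bounds.

| Order and output | Bound on $\limsup F/F_*$ |
|---|---|
| fixed order, last iterate | $Q$ |
| changing order, average iterate | $Q$ |
| changing order, last iterate | $12Q^2\kappa^{\theta}$ with $\theta=\frac{Q-1}{Q+1}$ |
| the same, for least squares | $12Q^2\kappa^{\theta}$ with $\theta=\big(\frac{\sqrt Q-1}{\sqrt Q+1}\big)^2$ |

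Under these assumptions neither exponent can be lowered, for any $Q>1$. The examples that show this impose the bound $Q$ only on a chosen family of sets $S_t$. Polynomial growth also occurs when the bound holds for all sets: we compute its exact exponent for Gaussian linear regression with a power-law spectrum, when $r/N$ tends to a positive constant below $1/2$.

### 1.1 Different Algorithm Regimes

The standard analyses of shuffling use every example in every epoch, so they concern $r=0$. For smooth convex components and strongly convex $F$, they give the following picture after a large number $T$ of epochs.

1. **Random reshuffling.** Each epoch draws a new uniform permutation. The error is $\tilde O(1/(NT^2))$ ([13], [14], [17]); see [10] for larger step sizes.
2. **Fixed order.** One permutation is reused, as in shuffle once and incremental gradient. With a constant step size, the worst order has error $\Omega(1/T^2)$ [7].
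3. **Generic shuffling.** The permutations are arbitrary. The last iterate has error $\tilde O(1/T^2)$ [11], which matches [7] up to logarithms, including the dependence on the conditioning.

So for $r=0$, changing the order is essentially no worse than fixing a bad one. For $r>0$ we show that the gap between these two regimes is unbounded.

The effect of one fixed deletion is studied in [2], and attacks through the data order are demonstrated in [15]. Gradients with a small relative error in the Euclidean norm [16] are still descent directions, which $\nabla F_{S_t}$ need not be. In parabolic equations it is known that rough time dependence of a quadratic form can destroy regularity [3]. We know of no earlier work that obtains the exponents above.

## 2 Our contributions

After the assumptions and the notions of convergence, we state the results for generic shuffling and then one result for random reshuffling. All proofs are in the appendix.

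### 2.1 Assumptions

**Assumption 1.** *Each $f_i$ is convex, nonnegative and $L$-smooth. The objective $F$ is $\ell$-smooth with $0<\ell\le L$, and it has a minimizer $w_*$ with value $F_*$.*

**Assumption 2** (Bounded distortion). *Every $S_t$ belongs to a family $\mathcal S$ of $n$-element sets. There are $0<\alpha\le\beta\le2$ such that*
$$\alpha F(w)\le F_S(w)\le\beta F(w)\qquad\text{for all }w\text{ and all }S\in\mathcal S.$$
*We put $Q=\beta/\alpha$.*

The condition $\beta\le2$ costs nothing, because $F_S\le(N/n)F$. If $f_i\le CF$ for all $i$ and $Cr<N$, the assumption holds for the family of all $n$-element sets, with $Q=1/(1-Cr/N)$.

**Assumption 3** (Strong convexity). *$F$ is $\mu$-strongly convex with $\mu>0$. We put $\kappa=\ell/\mu$.*

A **least squares** problem has $f_i(w)=\frac12(\langle x_i,w\rangle-y_i)^2$. Let $X$ have rows $x_i^\top$, and let $V\subseteq\mathbb R^N$ be spanned by $y$ and the columns of $X$. Let $\Pi_V$ be the orthogonal projection onto $V$, and $D_S$ the projection onto the coordinates in $S$. Define

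$$\rho(w)=\frac{Xw-y}{\sqrt N},\qquad K=\frac{XX^\top}{N},\qquad M_S=\frac Nn\,\Pi_VD_S ,$$

where $K$ and $M_S$ are regarded as symmetric operators on $V$. Then

$$F=\tfrac12\|\rho\|^2,\qquad F_S=\tfrac12\langle\rho,M_S\rho\rangle,\qquad \nabla F_S=X^\top M_S\rho/\sqrt N .$$

The multiples of the vectors $\rho(w)$ are dense in $V$, so Assumption 2 says that $\alpha I\preceq M_S\preceq\beta I$.

The **deletion angle** $\varphi$ is the largest angle between $\rho$ and $M_S\rho$, over nonzero $\rho\in V$ and $S\in\mathcal S$. It is an operator angle in the sense of [5]. Since $\|I-\frac{2}{\alpha+\beta}M_S\|\le\frac{Q-1}{Q+1}$, we have

$$\sin\varphi\le\frac{Q-1}{Q+1},\qquad\text{equivalently}\qquad\tan^2\frac\varphi2\le\Big(\frac{\sqrt Q-1}{\sqrt Q+1}\Big)^2.\tag{1}$$

### 2.2 Convergence types

With $r>0$ and arbitrary permutations, the iterates need not approach $w_*$. We therefore compare the loss with a multiple of $F_*$. For a run of $T$ epochs with positive step sizes, put

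$$\tau=\sum_{t\le T}\eta_t,\qquad\bar\eta=\max_{t\le T}\eta_t,\qquad D=\|w_0-w_*\|.$$

The **last iterate** is $w_T$, and the **average iterate** is $\hat w_T=\tau^{-1}\sum_{t\le T}\eta_tw_t$.

A schedule is **vanishing** if $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Given such a schedule, an initial point and a problem with $F_*>0$, the **amplification** is

$$\Lambda=\sup\ \limsup_{T\to\infty}\frac{F(w_T)}{F_*},$$

where the supremum is over all sequences of permutations with $S_t\in\mathcal S$.

### 2.3 Generic Shuffling results

The first two bounds hold for every $T$, every $B$ and every sequence of permutations with $S_t\in\mathcal S$.

**Theorem 4** (Convex case). *Let Assumptions 1 and 2 hold, and let $\bar\eta\le1/(6L)$. Put $\alpha'=(1-3\bar\eta L)\alpha$. Then*
$$F(w_T)\le A^{\theta}\Big(4F_*+\frac{2\ell D^2}{A}\Big),\qquad\theta=\frac{\beta-\alpha'}{\beta+\alpha'},\qquad A=1+(\alpha'+\beta)\ell\tau.$$

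**Theorem 5** (Least squares). *Let a least squares problem satisfy Assumptions 1 and 2. Suppose that $\bar\eta\le1/(6L)$ and that $k:=\sin\varphi+3\bar\eta L/\alpha<1$. Then, for some $A\in[1+\alpha\ell\tau,\,1+2\beta\ell\tau]$,*
$$F(w_T)\le A^{\theta}\Big(2F_*+\frac{\ell D^2}{A}\Big),\qquad\theta=\frac{1-\sqrt{1-k^2}}{1+\sqrt{1-k^2}}.$$

Strong convexity replaces the length of the run by the condition number.

**Theorem 6** (Strongly convex case). *Let Assumptions 1–3 hold, and let the schedule be vanishing.*

*(a) $\limsup F(w_T)\le12Q^2\kappa^{(Q-1)/(Q+1)}F_*$.*

*(b) For least squares, $\limsup F(w_T)\le12Q^2\kappa^{\tan^2(\varphi/2)}F_*$.*

*(c) $\limsup F(\hat w_T)\le QF_*$. If the order is fixed, then also $\limsup F(w_T)\le QF_*$.*

**Theorem 7** (Both exponents are exact). *Fix $Q>1$ and $\epsilon>0$. For every sufficiently large $\kappa$ there are a problem with $F_*>0$, a batch size and a family $\mathcal S$ that satisfy Assumptions 1–3, with $\beta/\alpha\le Q$ and $\ell/\mu\le\kappa$, such that*
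$$\Lambda\ge\kappa^{\frac{Q-1}{Q+1}-\epsilon}$$
*for every vanishing schedule and every initial point. The same holds within least squares, with exponent $\big(\frac{\sqrt Q-1}{\sqrt Q+1}\big)^2-\epsilon$.*

The examples in Theorem 7 use small families $\mathcal S$, and their dropped examples carry most of the loss. The next result has neither feature. For $0<\delta<1/2$, let $z_1,z_2$ be independent standard normal variables, and define

$$\tan\varphi_\delta=\max\Big\{\frac{\mathbb E[\omega z_1z_2]}{\mathbb E[\omega z_1^2]}\ :\ 0\le\omega(z_1,z_2)\le1,\ \ \mathbb E\omega=1-\delta\Big\},\qquad\theta_\delta=\tan^2\frac{\varphi_\delta}{2}.$$

**Theorem 8** (Gaussian regression). *Fix $\delta\in(0,1/2)$, $p>0$ and $\epsilon>0$, and let $d$ be sufficiently large. Draw independent examples with $x_i\sim\mathcal N(0,\operatorname{diag}(1,2^{-p},\dots,d^{-p}))$ and $y_i=\langle x_i,w^\circ\rangle+\xi_i$, where $\xi_i$ is independent standard normal noise. Let $N\to\infty$ with $d$ fixed and $r/N\to\delta$. Let $\mathcal S$ consist of all $n$-element sets, and let $\kappa$ be the condition number of $\nabla^2F$.*

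*Almost surely $\kappa\to d^p$, and the following holds for all large $N$. Assumption 2 is satisfied with a $Q$ that depends only on $\delta$, and for every vanishing schedule and every initial point,*
$$\kappa^{\theta_\delta-\epsilon}\le\Lambda\le\kappa^{\theta_\delta+\epsilon}.$$
*Here $\theta_\delta>0$, and $\theta_\delta\sim\frac14\delta^2\ln^2(1/\delta)$ as $\delta\to0$.*

On this ordinary data set, every fixed order loses at most a constant factor, while a changing order can lose a power of the dimension.

Both upper bounds follow a smoothed version of $F$, whose smoothing parameter decreases linearly with the time that remains. In Theorem 4 the smoothing is done by a moving comparison point. This device is due to Zamani and Glineur [18] and was brought to shuffling in [11]. In Theorem 5 we use the Moreau envelope itself.

The lower bounds raise the loss in slow directions first and in ever faster directions afterwards. Each gain is proportional to the loss already present, so the gains compound. The convex example is modelled on the maximum of affine functions in [6], where the last iterate loses a logarithm. Spectra spread over many scales were used for path-length bounds in [4].

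### 2.4 Random Reshuffling results

Random permutations restore convergence to $w_*$, but the remainder changes the rate. Put $\sigma_*^2=\frac1N\sum_i\|\nabla f_i(w_*)\|^2$.

**Theorem 9.** *Let $N\ge2$, and let the permutations be independent and uniform. Under Assumptions 1 and 3, with $\eta_t=\eta\le1/(6L)$,*
$$\mathbb E\|w_T-w_*\|^2\le e^{-\mu\eta T}D^2+\frac{2\eta\sigma_*^2}{\mu(N-1)}\Big(\frac rn+\eta L\Big).$$
*Conversely, for any $\mu,\sigma_*>0$ there is a one-dimensional least squares problem with $L=\mu$ and $D=\sigma_*/\mu$ on which every deterministic schedule has*
$$\mathbb E\|w_T-w_*\|^2\ge\frac{r\sigma_*^2}{2\mu^2N^2T}.$$

For large $T$, the choice $\eta=2\ln(NT)/(\mu T)$ gives the rate $\tilde O\big(\frac{r}{N^2T}+\frac1{NT^2}\big)$. This bound depends on $B$ only through $N\bmod B$, and its first term cannot be removed. The upper bound is a short adaptation of [13] and [14]. A similar term arises from partial participation in federated learning [12].

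## 3 Conclusion

The remainder $N\bmod B$ separates regimes that behave alike when it is zero. Under Assumptions 1–3 with vanishing steps, a fixed order loses at most a factor $Q$. A changing order can make the last iterate lose a power of $\kappa$, and averaging removes that loss.

One question is left open. When $\mathcal S$ must contain all $n$-element sets, Theorem 8 shows that the exponent $\tan^2(\varphi/2)$ is attained at the angles $\varphi_\delta$. We have not shown that the two exponents expressed through $Q$ are attained for that family.

## References

[1] *Convergence of mini batch SGD.* Manuscript.

[2] T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999.

[3] S. Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. *Ann. Inst. H. Poincaré C*, 2017.

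[4] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089.

[5] K. Gustafson. The angle of an operator and positive operator products. *Bull. Amer. Math. Soc.*, 1968.

[6] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[7] Y. Kim, J. Cha, and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. *ICML*, 2025.

[8] G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 1997.

[9] N. Krasovskii and A. Subbotin. *Game-Theoretical Control Problems.* Springer, 1988.

[10] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.

[11] Z. Liu and Z. Zhou. On the last-iterate convergence of shuffling gradient methods. *ICML*, 2024.

[12] G. Malinovsky, K. Mishchenko, and P. Richtárik. Server-side stepsizes and sampling without replacement provably help in federated optimization. arXiv:2201.11066.

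[13] K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.

[14] L. Nguyen, Q. Tran-Dinh, D. Phan, P. Nguyen, and M. van Dijk. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 2021.

[15] I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

[16] P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

[17] C. Yun, S. Rajput, and S. Sra. Minibatch vs local SGD with shuffling: tight convergence bounds and beyond. arXiv:2110.10342.

[18] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

## 4 Appendix

### 4.1 Useful Lemmas

A nonnegative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Lh$, so $\sqrt h$ is $\sqrt{L/2}$-Lipschitz. Within an epoch, $h_i$ denotes the mean of the components in the batch used at $v_i$. Thus $F_S=\frac1m\sum_{i<m}h_i$ and $v_{i+1}=v_i-\frac\eta m\nabla h_i(v_i)$.

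**Lemma 10** (One epoch). *Under Assumption 1, consider an epoch from $w$ to $w^+$, with retained set $S$ and step $\eta\le1/(6L)$.*

*(a) For every $z$,*
$$\|w^+-z\|^2\le\|w-z\|^2-2\eta(1-3\eta L)F_S(w^+)+2\eta F_S(z).$$

*(b) For least squares, $\rho(w^+)=\rho(w)-\eta Kg$ for some $g\in V$ such that*
$$\|g-M_S\rho(v)\|\le3\eta L\|\rho(v)\|\qquad\text{for all }v\in[w,w^+].$$

*Proof.* Put $P^2=\frac1m\sum_{i<m}h_i(v_i)$. The path $v_0,\dots,v_m$ has length at most $\eta\sqrt{2L}\,P$. This also bounds $\|v_i-v\|$ for $v\in[w,w^+]$. By Minkowski's inequality,

$$\big|\sqrt{F_S(v)}-P\big|\le\eta LP.\tag{2}$$

Convexity gives

$$\|v_{i+1}-z\|^2\le\|v_i-z\|^2-\tfrac{2\eta}{m}\big(h_i(v_i)-h_i(z)\big)+\tfrac{2\eta^2L}{m^2}h_i(v_i).$$

Summing, we get $\|w^+-z\|^2\le\|w-z\|^2-2\eta(1-\eta L)P^2+2\eta F_S(z)$. Part (a) follows from (2) and the inequality $(1-x)/(1+x)^2\ge1-3x$.

For (b), define $\tilde\rho\in\mathbb R^N$ as follows. Its $j$-th entry is that of $\rho(v_i)$ if example $j$ is used at $v_i$, and is zero if $j\notin S$. Then $g=\frac Nn\Pi_V\tilde\rho$ satisfies $\rho(w^+)=\rho(w)-\eta Kg$. Since $\|x_j\|^2\le L$,

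$$\|g-M_S\rho(v)\|\le\tfrac Nn\|\tilde\rho-D_S\rho(v)\|\le\sqrt{NL/n}\;\eta\sqrt{2L}\,P\le2\eta LP.$$

By (2) and $F_S\le2F$, we have $P\le\frac65\|\rho(v)\|$. □

Add Assumption 2. If $\eta_t\le1/(6L)$ and $0<\alpha'\le(1-3\eta_tL)\alpha$, part (a) gives

$$\|w_t-z\|^2\le\|w_{t-1}-z\|^2-2\eta_t\alpha'F(w_t)+2\eta_t\beta F(z).\tag{3}$$

Now add Assumption 3, take $z=w_*$ and put $D_t=\|w_t-w_*\|$. Then

$$D_t^2-\Gamma\le\frac{D_{t-1}^2-\Gamma}{1+\alpha'\mu\eta_t},\qquad\Gamma=\frac{2(\beta-\alpha')F_*}{\alpha'\mu}.\tag{4}$$

In particular, for a given vanishing schedule and initial point, the iterates are bounded uniformly over the permutations.

Call $\mathcal S$ **balanced** if $\sum_{S\in\mathcal S}F_S$ is a positive multiple of $F$. The family of all $n$-element sets is balanced. Call a Lipschitz curve $\bar w:[0,\bar\tau]\to\mathbb R^d$ **admissible** if $-\bar w'\in\operatorname{conv}\{\nabla F_S(\bar w):S\in\mathcal S\}$ almost everywhere. The next proof uses the extremal shift rule of [9].

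**Lemma 11** (Following a curve). *Let Assumptions 1–3 hold, let $\mathcal S$ be balanced, and let $\bar w$ be admissible. For every vanishing schedule and initial point, there are permutations with $S_t\in\mathcal S$ such that*
$$\liminf_t\|w_t-\bar w(\bar\tau)\|\le\|\bar w(0)-w_*\|.$$

*Proof.* The iterates are bounded, so $w_t=w_{t-1}-\eta_t\nabla F_{S_t}(w_{t-1})+O(\eta_t^2)$, uniformly over the permutations. We alternate between two phases.

*Return.* Since $\mathcal S$ is balanced, there is a constant $c>0$ such that we can always choose $S_t$ with $\langle w_{t-1}-w_*,\nabla F_{S_t}(w_{t-1})\rangle\ge cD_{t-1}^2$. Then $D_t^2\le(1-2c\eta_t)D_{t-1}^2+O(\eta_t^2)$, so $D_t$ becomes as small as we wish.

*Follow.* Starting after epoch $t_0$, put $s_t=\sum_{t_0<j\le t}\eta_j$ and $e_t=w_t-\bar w(s_t)$, for as long as $s_t\le\bar\tau$. The curve and the gradients are Lipschitz, so

$$\bar w(s_t)=\bar w(s_{t-1})-\eta_t\bar g+O(\eta_t^2)\qquad\text{for some }\bar g\in\operatorname{conv}\{\nabla F_S(\bar w(s_{t-1}))\}.$$

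Choose $S_t$ with $\langle e_{t-1},\nabla F_{S_t}(\bar w(s_{t-1}))-\bar g\rangle\ge0$. Since $\nabla F_{S_t}$ is monotone, also $\langle e_{t-1},\nabla F_{S_t}(w_{t-1})-\bar g\rangle\ge0$. Hence $\|e_t\|^2\le\|e_{t-1}\|^2+O(\eta_t^2)$. The total increase during the phase is $O(\bar\tau\sup_{t>t_0}\eta_t)$, which tends to zero as $t_0\to\infty$.

Run the $j$-th return phase until $t\ge j$ and $D_t\le1/j$. The ends of the following phases give the required subsequence. □

**Lemma 12** (Padding). *Let $G_1,\dots,G_H$, with $H\ge2$, each be a sum of $q$ components. After adding zero components, one can choose $B$ and a balanced family $\mathcal S$ so that the functions $F_S$ are exactly the $G_j/n$, and $F=\frac1N\sum_jG_j$.*

*Proof.* Take any $B>(H-1)q$ and any $m\ge1$, and add $mB-q$ zero components. Then $r=(H-1)q$. Let each set in $\mathcal S$ consist of one group together with all the added components. □

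### 4.2 Convex Results (Theorem 4)

Put $\gamma=\alpha'/(\alpha'+\beta)\le\frac12$, so that $\theta=1-2\gamma$. Define

$$c_T=\frac1{\alpha'\ell},\qquad c_{t-1}=c_t+\frac{\eta_t}{\gamma},\qquad p_t=\frac{\eta_t}{c_t+2\eta_t}.$$

Then $c_0/c_T=A$. Let $z_0=w_*$ and $z_t=(1-p_t)z_{t-1}+p_tw_t$, and put

$$E_t=\tfrac12\|w_t-z_t\|^2+\alpha'c_tF(z_t).$$

By convexity, $(c_t+2\eta_t)F(z_t)\le(c_t+\eta_t)F(z_{t-1})+\eta_tF(w_t)$. Multiply this by $\alpha'$ and add half of (3) with $z=z_{t-1}$. The terms in $F(w_t)$ cancel, and we obtain

$$\tfrac12\|w_t-z_{t-1}\|^2+\alpha'(c_t+2\eta_t)F(z_t)\le E_{t-1}.$$

We have $w_t-z_t=(1-p_t)(w_t-z_{t-1})$ and $(1-p_t)^2(c_t+2\eta_t)\ge c_t$. Hence $E_t\le(1-p_t)^2E_{t-1}$.

Since $2\eta_t\le1/(3L)\le c_T$,

$$p_t\ge\frac{\eta_t}{c_t+c_T}\ge\gamma\ln\frac{c_{t-1}+c_T}{c_t+c_T}.$$

Therefore $\prod_t(1-p_t)^2\le(2/A)^{2\gamma}\le2A^{-2\gamma}$. Finally, $\sqrt F$ is $\sqrt{\ell/2}$-Lipschitz, so

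$$F(w_T)\le2F(z_T)+\ell\|w_T-z_T\|^2=2\ell E_T\le2A^{-2\gamma}(\ell D^2+2AF_*).\qquad\square$$

### 4.3 Least Squares Results (Theorem 5)

Interpolate the vectors $\rho(w_t)$ linearly, giving epoch $t$ the duration $\eta_t$. During an epoch, $\rho'=-Kg$ with $g$ as in Lemma 10(b).

At each time put $a=\|M_S\rho\|^2/\langle\rho,M_S\rho\rangle\in[\alpha,\beta]$, and put $a=\alpha$ if $\rho=0$. The vector $M_S\rho/a$ is the orthogonal projection of $\rho$ onto the line through $M_S\rho$. It is therefore within $\|\rho\|\sin\varphi$ of $\rho$. With $u=\rho-g/a$, Lemma 10(b) gives

$$\rho'=-aK(\rho-u),\qquad\|u\|\le k\|\rho\|.$$

Let $b=1+\sqrt{1-k^2}$, so that $k^2=b(2-b)$ and $b\theta=2-b$. Let $s$ solve $s'=-ba$ with final value $s(\tau)=1/\ell$. Then $A:=\ell s(0)$ lies in the stated interval. Put

$$\zeta=(I+sK)^{-1}\rho,\qquad q=\rho-\zeta=sK\zeta,\qquad\Psi=\langle\rho,\zeta\rangle.$$

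Almost everywhere $\Psi'=2\langle\zeta,\rho'\rangle-s'\langle\zeta,K\zeta\rangle$, and so

$$\begin{aligned}\frac sa\Psi'&=-2\langle q,\rho-u\rangle+b\langle q,\rho-q\rangle\\&=-(2-b)\langle q,\rho\rangle+2\langle q,u\rangle-b\|q\|^2\\&\le-(2-b)\langle q,\rho\rangle+\|u\|^2/b\\&\le(2-b)\big(\|\rho\|^2-\langle q,\rho\rangle\big)=b\theta\Psi.\end{aligned}$$

Thus $s^\theta\Psi$ is nonincreasing, and $\Psi(\tau)\le A^\theta\Psi(0)$.

Since $K\preceq\ell I$, we have $\Psi(\tau)\ge F(w_T)$. At time zero, $\rho=\rho(w_*)+X(w_0-w_*)/\sqrt N$ and $K\rho(w_*)=0$. The singular value decomposition of $X$ then gives $\Psi(0)\le2F_*+D^2/s(0)$, which finishes the proof. □

### 4.4 Strongly Convex Results (Theorem 6)

For each $0<\alpha'<\alpha$, inequalities (3) and (4) hold for all large $t$. Hence $\limsup\mu D_t^2\le2(Q-1)F_*$.

*Parts (a) and (b).* For large $T$, let $t$ be the largest index with $\alpha\ell\sum_{t<j\le T}\eta_j\ge\kappa$. Then $t\to\infty$ as $T\to\infty$. Apply Theorem 4 or Theorem 5 to the epochs $t+1,\dots,T$. In both cases $\kappa\le A\le3Q\kappa+o(1)$, and the exponents tend to those in the statement. Moreover,

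$$4F_*+2\ell D_t^2/A\le4F_*+2\mu D_t^2\le4QF_*+o(1).$$

Both exponents are at most $1$, which gives the constant $12Q^2$.

*Part (c).* Sum (3) with $z=w_*$ over all large $t$ up to $T$, divide by $\tau\to\infty$, and use Jensen's inequality. This gives $\limsup F(\hat w_T)\le(\beta/\alpha')F_*$. Now let $\alpha'\to\alpha$.

For a fixed order, $F_S\ge\alpha F$ is coercive. Let $d_t$ be the distance from $w_t$ to $\arg\min F_S$, and fix $\epsilon>0$. Apply Lemma 10(a) with $z$ the minimizer nearest to $w_{t-1}$. It gives $c>0$ such that, for large $t$, $d_t\ge\epsilon$ implies $d_t^2\le d_{t-1}^2-c\eta_t$. Hence $d_t<\epsilon$ for all large $t$. It follows that $\limsup F(w_t)\le\alpha^{-1}\min F_S\le QF_*$. □

### 4.5 Least Squares Lower Bounds (Theorems 7 and 8)

Say that a least squares problem **fills the angle** $\psi$ if the following holds. For all nonzero $\rho,v\in V$ at angle at most $\psi$, some positive multiple of $v$ lies in $\operatorname{conv}\{M_S\rho:S\in\mathcal S\}$.

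**Lemma 13.** *Let $0<\psi<\pi/2$ and $0<\theta<\tan^2(\psi/2)$. There are $\varepsilon,c_0>0$, depending only on $\psi$ and $\theta$, with the following property.*

*Let a least squares problem satisfy Assumptions 1–3, with $F_*>0$ and $\mathcal S$ balanced, and let it fill the angle $\psi$. Suppose that the eigenvalues of $\nabla^2F$ include $\lambda_0<\dots<\lambda_J$, where $\lambda_j\le(1+\varepsilon)\lambda_{j-1}$. Then $\Lambda\ge c_0(\lambda_J/\lambda_0)^\theta$ for every vanishing schedule and initial point.*

*Proof.* **Step 1: a scalar profile.** Put $c=\frac{1-\theta}{1+\theta}$, $b=1+c$ and $k^2=1-c^2=b^2\theta$. Then $k<\sin\psi$. Define

$$Y(x)=(1+bx)e^{-cx},\qquad U(x)=Y(x)-Y'(x)=b^2xe^{-cx}.$$

Differentiation shows that

$$x^{\theta-1}\big(k^2Y^2-U^2\big)=b^2\frac{d}{dx}\Big[x^\theta(1+bx)e^{-2cx}\Big].$$

Hence $\int_0^R(U^2-k^2Y^2)\,d(x^\theta)\le0$ for every $R>0$. For $G=U^2-Y^2\sin^2\psi$, it follows that

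$$\int_0^RG\,d(x^\theta)\le-(\sin^2\psi-k^2)\int_0^RY^2\,d(x^\theta)\le-c_1\min(1,R^\theta)$$

for some $c_1>0$. There is a constant $C$ with $|G'(x)|\le Ce^{-cx}$. Therefore

$$G(x')\le G_\varepsilon(x):=G(x)+C\varepsilon xe^{-cx}\qquad\text{whenever }x\le x'\le(1+\varepsilon)x.$$

Since $\int_0^Rxe^{-cx}\,d(x^\theta)=O(\min(1,R^\theta))$, we can fix $\varepsilon>0$ such that

$$\int_0^RG_\varepsilon\,d(x^\theta)\le0\qquad\text{for every }R>0.\tag{5}$$

With $C_1=\max_{x\ge0}Y^2\ge1$, we also have $G_\varepsilon\ge-C_1\sin^2\psi$.

**Step 2: a curve of residuals.** Let $e_1,\dots,e_J$ be unit eigenvectors of $K$ for $\lambda_1,\dots,\lambda_J$. They lie in the column space of $X$, and they are orthogonal to $\rho_*=\rho(w_*)$. Define $\nu>0$ by $\|\rho_*\|^2=\nu C_1\lambda_0^\theta$, and put $a_j=\sqrt{\nu(\lambda_j^\theta-\lambda_{j-1}^\theta)}$. For $s\ge0$, which stands for the remaining time, let

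$$\rho_s=\rho_*+\sum_{j=1}^Ja_jY(\lambda_js)e_j,\qquad u_s=\sum_{j=1}^Ja_jU(\lambda_js)e_j.$$

Then $d\rho_s/ds=K(\rho_s-u_s)$. For $s>0$, inequality (5) gives

$$\|u_s\|^2-\|\rho_s\|^2\sin^2\psi=\sum_ja_j^2G(\lambda_js)-\nu C_1\lambda_0^\theta\sin^2\psi\le\nu\int_0^{\lambda_J}G_\varepsilon(\lambda s)\,d(\lambda^\theta)\le0.$$

So $\rho_s-u_s$ makes an angle of at most $\psi$ with $\rho_s$. Also, $\rho_s\to\rho_*$ as $s\to\infty$, and

$$\|\rho_0\|^2\ge\nu\lambda_J^\theta=C_1^{-1}(\lambda_J/\lambda_0)^\theta\|\rho_*\|^2.$$

**Step 3: following the curve.** Let $q(s)$ be the largest number with $q(s)(\rho_s-u_s)\in\operatorname{conv}\{M_S\rho_s\}$. It exists because the problem fills the angle $\psi$. It is upper semicontinuous, and it lies between two positive constants because $\alpha I\preceq M_S\preceq\beta I$.

Let $s$ decrease from a large value $s_0$ to $0$ at speed $q(s)$. Since $X$ is injective, the unique curve $\bar w$ with $\rho(\bar w)=\rho_s$ is admissible. Its starting point tends to $w_*$ as $s_0\to\infty$, and its endpoint does not depend on $s_0$. Lemma 11 gives the claim with $c_0=1/(2C_1)$. □

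**Lemma 14.** *Let $\mathcal M$ be a compact convex set of positive definite matrices that is invariant under orthogonal conjugation. Let $\varphi_{\mathcal M}$ be the largest angle between $\rho$ and $M\rho$, over $M\in\mathcal M$ and $\rho\ne0$, and let $\psi<\varphi_{\mathcal M}$. If $\operatorname{conv}\{M_S\}$, written in an orthonormal basis of $V$ and up to a positive factor, is sufficiently close to $\mathcal M$ in Hausdorff distance, then the problem fills the angle $\psi$.*

*Proof.* For a unit vector $\rho$, the map $M\mapsto M\rho/\langle\rho,M\rho\rangle$ is linear-fractional, so it preserves convexity. The image of $\mathcal M$ is also invariant under the orthogonal maps that fix $\rho$. It is therefore the ball of radius $\tan\varphi_{\mathcal M}$ about $\rho$ in the hyperplane $\rho+\rho^\perp$.

The image of $\operatorname{conv}\{M_S\}$ is compact, convex and close to this ball, uniformly in $\rho$. Comparing support functions shows that it contains the ball of radius $\tan\psi$. □

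*Proof of Theorem 7 for least squares.* The set $\mathcal M=\{I\preceq M\preceq QI\}$ attains equality in (1). To see this, take $M=\operatorname{diag}(1,Q)$ and $\rho=(\sqrt Q,1)$ in two coordinates. Choose $\psi<\varphi_{\mathcal M}$ and $0<\theta<\tan^2(\psi/2)$, with $\theta$ within $\epsilon/2$ of $\tan^2(\varphi_{\mathcal M}/2)$.

Choose $1=\lambda_0<\dots<\lambda_J=\kappa$ with ratios as in Lemma 13. For $w\in\mathbb R^{J+1}$ put $\pi(w)=(1,\operatorname{diag}(\sqrt{\lambda_j})\,w)\in\mathbb R^{J+2}$. Take a fine finite net $M_1,\dots,M_H$ of $\mathcal M$ that is closed under conjugation by signed permutation matrices. Its sum is then a multiple of $I$.

Each $G_j=\frac12\langle\pi,M_j\pi\rangle$ is a sum of $J+2$ squares of affine functions, so Lemma 12 applies. The resulting $F$ is a multiple of $\|\pi\|^2$, and has condition number $\kappa$ and a positive minimum. In a suitable orthonormal basis of $V$, the $M_S$ are a common multiple of the $M_j$. Hence $\beta/\alpha\le Q$. Lemmas 14 and 13 give $\Lambda\ge c_0\kappa^\theta$, which is enough for large $\kappa$. □

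*Proof of Theorem 8.* Fix $d$. Standardize $x_i$ and append $\xi_i$, to get independent standard normal vectors $Z_i\in\mathbb R^{d+1}$. Then $V$ is the column space of the matrix $Z$ with rows $Z_i^\top$. In the orthonormal basis $Z(Z^\top Z)^{-1/2}$,

$$M_S=C_N^{-1/2}\Big(\frac1n\sum_{i\in S}Z_iZ_i^\top\Big)C_N^{-1/2},\qquad C_N=\frac{Z^\top Z}{N}\to I\quad\text{almost surely}.$$

For a standard normal $z\in\mathbb R^{d+1}$, let

$$\mathcal M=\Big\{\frac{\mathbb E[\omega zz^\top]}{1-\delta}\ :\ 0\le\omega(z)\le1,\ \ \mathbb E\omega=1-\delta\Big\}.$$

This is a zonoid trimmed region [8]. It is compact, convex and invariant under orthogonal conjugation, and its elements are positive definite.

At a symmetric matrix $W$, the support function of $\operatorname{conv}\{\frac1n\sum_{i\in S}Z_iZ_i^\top\}$ is the mean of the $n$ largest values of $Z_i^\top WZ_i$. By the strong law for trimmed means, it converges almost surely to the support function of $\mathcal M$ at $W$. Using a countable dense set of $W$, we find that $\operatorname{conv}\{M_S\}\to\mathcal M$ in Hausdorff distance, almost surely.

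The extreme eigenvalues over $\mathcal M$ are the extremes of $\mathbb E[\omega z_1^2]/(1-\delta)$. Conditioning on $z_1$ shows that they do not depend on $d$, which proves the claim about $Q$. To find $\varphi_{\mathcal M}$, rotate $\rho$ to the first axis and the orthogonal part of $M\rho$ to the second. Conditioning on $(z_1,z_2)$ gives $\varphi_{\mathcal M}=\varphi_\delta$. Hence $\varphi\to\varphi_\delta$.

The eigenvalues of $\nabla^2F$ tend to $1,2^{-p},\dots,d^{-p}$, so $\kappa\to d^p$. Also $F_*>0$ almost surely once $N>d$. For large $d$, Theorem 6(b) now gives the upper bound.

For the lower bound, first note that $\varphi_\delta>0$: let $\omega$ remove a set on which $z_1z_2<0$. Choose $\psi<\varphi_\delta$ and $0<\theta<\tan^2(\psi/2)$ with $\theta>\theta_\delta-\epsilon/2$. By Lemma 14, the problem fills the angle $\psi$ for large $N$. Take $\varepsilon$ from Lemma 13, and $j_0$ with $(1+1/j_0)^p<1+\varepsilon$. Lemma 13, applied to the eigenvalues with indices $j_0,\dots,d$, gives $\Lambda\ge\frac{c_0}2(d/j_0)^{p\theta}$ for large $N$. Since $c_0$ and $j_0$ do not depend on $d$, the lower bound follows for large $d$.

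Finally, let $\delta\to0$. Then $\mathbb E[\omega z_1^2]\to1$ uniformly in $\omega$. By symmetry, the largest value of $\mathbb E[\omega z_1z_2]$ is the integral of $z_1z_2$ over its upper tail of probability $\delta$. Since $\ln\mathbb P(z_1z_2>x)\sim-x$, this integral is asymptotic to $\delta\ln(1/\delta)$. This gives the asymptotics of $\theta_\delta$. □

### 4.6 Convex Lower Bound (Theorem 7)

Choose $1<Q_1<Q$ and $0<\theta<\frac{Q_1-1}{Q_1+1}$, with $\theta$ within $\epsilon/2$ of $\frac{Q-1}{Q+1}$.

**Step 1: a curve in $L^2(0,\infty)$.** For small $h>0$, let $W$ be the continuous function that vanishes on $(-\infty,-h]$, is linear on $[-h,0]$, and equals $\frac{1-\theta}{1+\theta}+e^{-v}$ for $v\ge0$. Put $\chi(v)=-e^vW'(v)$. Then $0\le W\le2$ and $\chi\le1$, with $\chi=1$ on $(0,\infty)$. As $h\to0$,

$$I_1:=\int_{\mathbb R}e^{-\theta v}W\,dv\to\frac1{\theta(1+\theta)},\qquad I_2:=\int_{\mathbb R}e^{-\theta v}\chi W\,dv\to\frac1{\theta(1+\theta)}-\frac{W(0)^2}2=\frac{1-\theta}{\theta(1+\theta)^2}.$$

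The ratio $I_1/I_2$ tends to $\frac{1+\theta}{1-\theta}<Q_1$. Fix $h$ so that $I_2>I_1/Q_1$.

Let $R$ be large. The constants $C,c,C_0,c'$ below do not depend on $R$. For $s\in[-h,R]$, define two functions of $x>0$ by

$$\bar w_s(x)=e^{-(1-\theta)x/2}\,W(s-x),\qquad g_s(x)=e^{(1+\theta)x/2}\,\chi(s-x).$$

Both depend continuously on $s$ in $L^2(0,\infty)$. They satisfy

$$\bar w_{-h}=0,\qquad\frac{d\bar w_s}{ds}=-e^{-s}g_s,\qquad\|\bar w_s\|^2\le\frac4{1-\theta},\qquad\|g_s\|^2\le Ce^{(1+\theta)s}.$$

We have $\langle g_{s'},\bar w_s\rangle=\int_0^\infty e^{\theta x}\chi(s'-x)W(s-x)\,dx$. Using $\chi\le1$ for the first inequality below, and $\chi W\le2$ for the second, we get for all $s,s'$

$$\langle g_{s'},\bar w_s\rangle\le I_1e^{\theta s},\qquad\langle g_s,\bar w_s\rangle\ge I_2e^{\theta s}-\frac2\theta.\tag{6}$$

**Step 2: a loss that grows along the curve.** Let $\mathcal C$ be the closed convex hull of $0$ and all the $g_s$. Put $\nu=ce^{-R}$, where $c=2(I_2-I_1/Q_1)/C$. Define

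$$\Phi(w)=C_0+\tfrac12\|w\|^2+\max_{g\in\mathcal C}\Big(\langle g,w\rangle-\tfrac\nu2\|g\|^2\Big),\qquad A_s(w)=C_0+\langle g_s,w\rangle-\tfrac\nu2\|g_s\|^2.$$

The maximum is the conjugate of a $\nu$-strongly convex function. So $\Phi$ is $1$-strongly convex and $(1+1/\nu)$-smooth. Its minimum is $\Phi(0)=C_0$, and $A_s\le\Phi$ everywhere. By (6) and the choice of $\nu$,

$$\Phi(\bar w_s)\le C_0+\frac2{1-\theta}+I_1e^{\theta s},\qquad A_s(\bar w_s)\ge C_0-\frac2\theta+\frac{I_1}{Q_1}e^{\theta s}.$$

For a large enough constant $C_0$ we therefore have

$$A_s(\bar w_s)-\frac{\Phi(\bar w_s)}{Q_1}\ge2\quad\text{for all }s,\qquad\Phi(\bar w_R)>\frac{I_1}{Q_1}e^{\theta R}.\tag{7}$$

**Step 3: finitely many components.** Take a partition $-h=s_0<\dots<s_J=R$. Replace the curve by the polygon that starts at $0$ and has derivative $-e^{-s}g_{s_j}$ on $[s_j,s_{j+1}]$. The polygon converges uniformly to the curve as the mesh tends to zero. By (7) and uniform continuity, a fine enough partition has two properties:

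- $A_{s_j}-\Phi/Q_1\ge1$ on the $j$-th segment;
- $\Phi>I_1e^{\theta R}/Q_1$ at the endpoint.

From now on we restrict all functions to the finite-dimensional span of the $g_{s_j}$.

Let $H(u)$ equal $0$ for $u\le0$, $u^2/2$ on $[0,1]$, and $u-\frac12$ for $u\ge1$. For $0\le j<J$ put

$$G_j=\Phi/Q_1+H\big(A_{s_j}-\Phi/Q_1\big).$$

The map $(a,b)\mapsto a+H(b-a)$ is convex and nondecreasing in each argument, so $G_j$ is convex. The second summand has compact support and a locally Lipschitz gradient, so $G_j$ is smooth. Since $0\le H(u)\le\max(u,0)$, we have $\Phi/Q_1\le G_j\le\Phi$. On the $j$-th segment, $\nabla G_j=g_{s_j}$.

Apply Lemma 12 to the $J$ functions $G_j$ together with $M$ copies of $\Phi$. After a change of time, the polygon is admissible. The objective $F$ is a multiple of $\Phi+\frac1M\sum_jG_j$, which lies between $\Phi$ and $(1+J/M)\Phi$. Hence, for large $M$, we have $\beta/\alpha\le Q_1(1+J/M)\le Q$ and $\ell/\mu\le2+1/\nu$.

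As $M\to\infty$, the minimizer of $F$ tends to $0$, where the polygon starts. For large $M$, Lemma 11 therefore gives

$$\Lambda\ge\frac{I_1}{Q_1C_0}e^{\theta R}.$$

Choose $R$ so that $2+e^R/c=\kappa$. Then $\Lambda\ge c'\kappa^\theta$ for a constant $c'>0$, which proves the claim for large $\kappa$. □

### 4.7 Random Reshuffling Results (Theorem 9)

Let vectors $a_1,\dots,a_N$ have mean zero and mean squared norm $v^2$, and let $\sigma$ be a uniform permutation. Then $\mathbb E\langle a_{\sigma(j)},a_{\sigma(j')}\rangle=-v^2/(N-1)$ for $j\ne j'$. Hence, for fixed coefficients $c_j$,

$$\mathbb E\Big\|\sum_jc_ja_{\sigma(j)}\Big\|^2=\frac{v^2}{N-1}\Big(N\sum_jc_j^2-\big(\sum_jc_j\big)^2\Big).\tag{8}$$

*Upper bound.* For one epoch from $w$ to $w^+$, put

$$\Delta^2=\frac1m\sum_{i<m}\|\nabla h_i(v_i)-\nabla h_i(w_*)\|^2,\qquad\zeta_i=\frac1m\sum_{j<i}\nabla h_j(w_*).$$

Then $\|v_i-w\|^2\le2\eta^2(\Delta^2+\|\zeta_i\|^2)$ for $i\le m$. Smoothness and convexity give

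$$\langle\nabla h_i(v_i),w-w_*\rangle\ge h_i(w)-h_i(w_*)-\tfrac L2\|v_i-w\|^2+\tfrac1{2L}\|\nabla h_i(v_i)-\nabla h_i(w_*)\|^2.$$

Insert both bounds into the expansion of $\|w^+-w_*\|^2$. The coefficient of $\Delta^2$ is $-\eta/L+2\eta^2+2\eta^3L\le0$, so

$$\|w^+-w_*\|^2\le\|w-w_*\|^2-2\eta\big(F_S(w)-F_S(w_*)\big)+2\eta^2\|\zeta_m\|^2+\frac{2\eta^3L}{m}\sum_{i<m}\|\zeta_i\|^2.$$

By (8), $\mathbb E\|\zeta_i\|^2=\frac{iB(N-iB)}{n^2}\cdot\frac{\sigma_*^2}{N-1}$. The first factor is at most $1$, and it equals $r/n$ for $i=m$. Since $\mathbb EF_S=F$, we obtain

$$\mathbb ED_t^2\le(1-\mu\eta)\,\mathbb ED_{t-1}^2+\frac{2\eta^2\sigma_*^2}{N-1}\Big(\frac rn+\eta L\Big).$$

Summing the geometric series proves the upper bound.

*Lower bound.* Take $f_i(w)=\frac\mu2(w-a_i)^2$, where the numbers $a_i$ have mean zero and mean square $v^2=\sigma_*^2/\mu^2$. Then $w_*=0$. Start at $w_0=v$. For a deterministic schedule,

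$$w_T=c_0w_0+\sum_{t\le T}\sum_{j\le n}c_{t,j}\,a_{\sigma^{(t)}(j)},$$

with deterministic coefficients whose sum, including $c_0$, is $1$.

Put $C_t=\sum_{j\le n}c_{t,j}$. By (8) and the Cauchy–Schwarz inequality, the contribution of epoch $t$ has variance at least $v^2C_t^2\,r/(n(N-1))$. These contributions are independent and have mean zero. With $q=r/(n(N-1)T)\le1$, it follows that

$$\mathbb Ew_T^2\ge v^2\big(c_0^2+q(1-c_0)^2\big)\ge\frac{v^2q}{1+q}\ge\frac{r\sigma_*^2}{2\mu^2N^2T}.\qquad\square$$
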